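# Sharp replication thresholds for association structure learning in multivariate categorical response regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized likelihood methods learn the association structure of categorical responses by estimating its coefficients. We determine how much data the structure alone requires when the predictor may act arbitrarily on every effect. With positive cell probabilities, $v$ trials per unit identify which effects of order at most $\log_2 v$ belong to a hierarchical structure, and in the worst case nothing more about it. Next, suppose that the predictor is a balanced factor with $p$ levels, each unit has one trial, the response table is fixed, and ratios of cell probabilities are bounded. Recovering a structure of order $d$ with effects of small fixed size then takes order $p^{1-2^{-d}}$ units, whereas the error bound of Zhao, Molstad and Rothman needs at least order $p$. For binary responses with arbitrary probabilities, we find the sample complexity of testing, in total variation, whether an effect of order $r$ and all effects above it are absent. The known exponents $2/3$ and $6/7$, for closeness and conditional independence testing, are the cases $r=1,2$ of $1-1/(2^{r+1}-1)$. Without hierarchy, or with zero cells in nonbinary tables, an effect of fixed order can require exponentially many trials.

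## 1 Introduction

Let $Z=(Z_1,\dots,Z_q)$ be a vector of categorical responses with values in $\mathbf J=[J_1]\times\cdots\times[J_q]$, where each $J_l\ge2$. Given a predictor $X$, write
$$\pi_j(x)=\mathbb P(Z=j\mid X=x),\qquad j\in\mathbf J.$$
Each of $n$ units supplies a value of $X$ and $v\ge1$ conditionally independent trials of $Z$.

Zhao, Molstad and Rothman (2024) decompose $\log\pi(x)$ into orthogonal effects, one for each subset of the responses. They let each effect of order at most $d$ be linear in $p$ predictors, and select effects with a group lasso or a hierarchical overlapping group lasso. Even if its design and curvature constants are treated as fixed, their error bound for global association learning has order $\sqrt{p/n}$. It therefore separates effects of size $\epsilon$ from zero only when $n\gtrsim p/\epsilon^2$. They also suggest nonparametric predictor effects, and remark that contingency table methods apply at a given $x$ when $v$ is large enough.

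This raises two questions. How far can $p/\epsilon^2$ be reduced if only the structure is wanted? And how large must $v$ be if nothing is assumed about the dependence on $x$?

To see why they are linked, take two binary responses. Their association at $x$ is measured by $\pi_{11}\pi_{22}-\pi_{12}\pi_{21}$. Its sign can vary with $x$, so it must be squared before averaging. An unbiased estimate of the square needs four trials at one predictor value. A factor with $p$ levels first supplies four single-trial units at a common level when $n\asymp p^{3/4}$. Canonne et al. (2018) showed that four trials are indeed needed in this case.

We find the corresponding threshold for every hierarchical structure, and the sample sizes that follow from it.

- With positive probabilities, deciding whether an effect of order $r$ belongs to the structure takes exactly $2^r$ trials, for any number of responses and categories (Theorem 1).
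- Hierarchy and positivity are both needed. Without the first, a main effect can take $2^q$ trials. Without the second, a three-way effect in a $J\times J\times J$ table can take more than $2^{J/12}$ (Theorems 2 and 3).
- For a balanced factor, a fixed table and bounded probability ratios, we find the optimal sample size up to constants, for each $v$, all $p$ and all small $\epsilon$ (Theorem 4). When $v=1$ and $\epsilon$ is fixed, the requirement $n\gtrsim p$ can be improved by a factor of order $p^{2^{-d}}$ and no more.
- For binary responses, we extend the theorem of Canonne et al. to effects of every order, with no condition on the probabilities (Theorem 5).

Proofs are in the Supplementary Material.

We end with notation. Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. A *table of size $v$* is an array $u$ of nonnegative integers with sum $v$, and $\pi^u=\prod_j\pi_j^{u_j}$. For a real array $\theta$, let $\pi_\theta=e^\theta/\langle\mathbf 1,e^\theta\rangle$, and let $\theta^+,\theta^-$ be its positive and negative parts. Binary responses are coded as $\pm1$, and then $\phi_k(z)=\prod_{l\in k}z_l$. The symbols $\lesssim$ and $\asymp$ hide positive constants that never depend on $n$, $p$ or $\epsilon$. Tests may be randomized.

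## 2 Identifiability of association structures

### 2.1 Overview

We use the decomposition of Zhao et al. An *effect* is a set $k\subseteq[q]$, and its order is $|k|$. Let the columns of $H_k$ be an orthonormal basis for the arrays that depend only on $(j_l)_{l\in k}$ and sum to zero along each axis in $k$. For positive $\pi$, put $\beta_k(\pi)=H_k^\top\log\pi$.

For a family $\mathcal N$ of effects containing $\emptyset$, let $\mathcal L(\mathcal N)$ be the sum of the column spaces of $H_k$, $k\in\mathcal N$. Put $\mathcal M(\mathcal N)=\{\pi_\theta:\theta\in\mathcal L(\mathcal N)\}$. The family is *hierarchical* if it is closed under taking subsets. Unless stated otherwise, $\pi(x)\in\mathcal M(\mathcal K)$, where $\mathcal K=\{k:|k|\le d\}$ and $1\le d\le q$.

For nonempty $k\in\mathcal K$, the squared group norms in the two penalties of Zhao et al. correspond to
$$\Gamma_k(\pi)=\|\beta_k(\pi)\|^2,\qquad \Gamma_k^H(\pi)=\sum_{k'\supseteq k}\|\beta_{k'}(\pi)\|^2 .$$

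Let $\nu$ be the law of $\pi(X)$, which we call the *mixing distribution*. Its *structure* $\mathcal N(\nu)$ consists of $\emptyset$ and all $k$ with $\nu(\Gamma_k^H>0)>0$. This is the smallest hierarchical family whose model contains $\pi(X)$ almost surely. The trials of one unit have law
$$M_v(\nu)=\int\pi^{\otimes v}\,d\nu(\pi).$$
For $\Gamma\in\{\Gamma_k,\Gamma_k^H\}$, the *replication number* $v^*(\Gamma)$ is the least $v$ for which $M_v(\nu)$ always determines whether $\Gamma=0$ holds $\nu$-almost surely. Section 5 shows that this number governs the sample size even though $X$ is observed.

### 2.2 Hierarchical structures

**Example 1 (Three trials from a $2\times2$ table).** Write $\pi(z)=(1+\mu_1z_1+\mu_2z_2+\mu_{12}z_1z_2)/4$. Let $\xi_1,\xi_2$ be random signs and let $\zeta$ be uniform on $\{0,\sqrt2\}$, all independent. Define $\nu_0$ and $\nu_1$ by setting $(\mu_1,\mu_2,\mu_{12})$ equal to
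$$(\xi_1/3,\ \xi_2/3,\ \xi_1\xi_2/9)\quad\text{and}\quad(\zeta\xi_1/3,\ \zeta\xi_2/3,\ \xi_1\xi_2/9),$$
respectively. The responses are independent in every unit under $\nu_0$, and have covariance $\pm1/9$ in every unit under $\nu_1$. The only nonconstant monomials of degree at most three with nonzero mean are $\mu_1^2,\mu_2^2,\mu_{12}^2$ and $\mu_1\mu_2\mu_{12}$. Since $\mathbb E\zeta^2=1$, we have $M_3(\nu_0)=M_3(\nu_1)$.

The first theorem describes every pair of structures that can be confused in this way.

**Theorem 1 (Replication threshold).** *Let $v\ge1$, and let $\mathcal N,\mathcal N'\subseteq\mathcal K$ be hierarchical. The following are equivalent.*

1. *There are mixing distributions $\nu,\nu'$ with structures $\mathcal N,\mathcal N'$ and $M_v(\nu)=M_v(\nu')$.*
2. *$\mathcal N$ and $\mathcal N'$ contain the same effects of order at most $\log_2v$.*

*When these hold, $\nu$ and $\nu'$ can be chosen finitely supported, with atoms at any prescribed $\pi\in\mathcal M(\mathcal N)$ and $\pi'\in\mathcal M(\mathcal N')$, respectively. In particular, $v^*(\Gamma_k^H)=2^{|k|}$.*

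Four trials thus determine which pairs of responses interact. This decides each mutual, joint and conditional independence pattern in Theorem 1 of Zhao et al. Three-way effects need eight trials, and four-way effects need sixteen.

### 2.3 Effects without hierarchical constraints

The ordinary group lasso can remove an effect while keeping those above it. Such a zero can be much harder to verify.

Let $N(m,t)$ be the least size of a two-level orthogonal array with $m$ factors and strength $t$. Such an array is a nonempty multiset in $\{\pm1\}^m$ over which $\phi_S$ sums to zero whenever $1\le|S|\le t$.

**Theorem 2 (Single effects).** *Let the responses be binary, and let $1\le r=|k|\le d$. Then*
$$\max\Big\{2^d,\ 2^r\sum_{i=0}^{\lfloor(d-r)/2\rfloor}\binom{q-r}{i}\Big\}\le v^*(\Gamma_k)\le2^rN(q-r,d-r).$$
*In particular, $v^*(\Gamma_k)=2^q$ when $d=q$, and $v^*(\Gamma_k)\asymp q^{\lfloor(d-r)/2\rfloor}$ with constants depending only on $d$.*

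### 2.4 Zero cells

Under positivity, eight trials decide whether three responses have a three-way effect. No bound free of the numbers of categories holds on the boundary of the simplex.

**Theorem 3 (Zero cells).** *Let $q=3$ and $J_1=J_2=J_3=J\ge15$. Let $\overline{\mathcal M}$ be the closure of the model with no three-way effect. For every $v\le2^{J/12}$, there are finitely supported distributions $\nu_0,\nu_1$ on the closed simplex with*
$$M_v(\nu_0)=M_v(\nu_1),\qquad\nu_0(\overline{\mathcal M})=1,\qquad\nu_1(\overline{\mathcal M})<1 .$$

## 3 Association learning by polynomial tests

### 3.1 Levels with few units

A *$k$-contrast* is an array $g=g_1\otimes\cdots\otimes g_q$ in which $g_l$ is a difference of two distinct standard basis vectors for $l\in k$, and a standard basis vector otherwise. It has $2^{|k|-1}$ entries equal to $1$ and as many equal to $-1$. The $k$-contrasts span the sum of the column spaces of $H_{k'}$, $k'\supseteq k$. Put
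$$f_g(\pi)=\pi^{g^+}-\pi^{g^-}=\pi^{g^-}\big(e^{\langle g,\log\pi\rangle}-1\big),\qquad F=\sum_gf_g^2. \tag{1}$$
Then $F$ is homogeneous of degree $2^{|k|}$, and it vanishes at a positive $\pi$ exactly when $\Gamma_k^H(\pi)=0$. Moreover, for each $B>1$, we have $F\asymp\Gamma_k^H$ on the compact set
$$\mathcal M_B=\{\pi\in\mathcal M(\mathcal K):\max_j\pi_j\le B\min_j\pi_j\}.$$
Section S3 gives a polynomial of degree $v^*(\Gamma_k)$ with the same properties for $\Gamma_k$, when the responses are binary.

In either case $F(\pi)$ is the mean of a bounded function $W$ of $v^*$ trials. Our first test evaluates $W$ once at each predictor level that has enough trials, and adds the results.

### 3.2 Levels with many units or unequal frequencies

Consider a *block* of $w$ cells, divided into a positive and a negative half of equal size. Write $l\sim j$ if $l$ and $j$ are distinct cells in the same half. For $\lambda\in[0,\infty)^w$, define
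$$f(\lambda)=\prod_{j\text{ positive}}\lambda_j-\prod_{j\text{ negative}}\lambda_j,\qquad V(\lambda)=\sum_{j=1}^w(1+\lambda_j)\prod_{l\sim j}(1+\lambda_l)^2 .$$
Suppose that for each of finitely many blocks $i$ we observe three Poisson vectors $Y_i,Y_i',Y_i''$ with mean $\lambda_i$, all coordinates being independent. Our second test uses
$$T=\sum_i\frac{f(Y_i')f(Y_i'')}{V(Y_i)}. \tag{2}$$

**Lemma 1 (Block test).** *Let $\sigma=\sum_if(\lambda_i)^2/V(\lambda_i)$. Suppose that $\sum_i\min(1,\|\lambda_i\|_1)\le L$ for a known $L\ge1$. For each $\alpha\in(0,1)$, thresholding $T$ distinguishes $\sigma=0$ from $\sigma\ge C_{w,\alpha}\sqrt L$ with both error probabilities at most $\alpha$.*

## 4 Relation to existing work

### 4.1 Closeness and conditional independence testing

The closest work is that of Canonne et al. (2018), who found the sample complexity of testing conditional independence of two binary variables. This is the case $q=r=2$ of Theorem 5. The case $r=1$ has the closeness testing rate of Chan et al. (2014). Later work treats smooth dependence on the predictor (Neykov et al., 2021), alternatives to the classical tests (Kim et al., 2023), and separation in mutual information (Seyfried et al., 2025). These papers concern conditional independence. We know of no matching bounds for $r\ge3$.

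We take two ideas from Canonne et al. One is to estimate a squared polynomial without bias. The other is to hide moment-matched light levels among uninformative heavy ones, building on Diakonikolas and Kane (2016). Canonne et al. match three moments by an explicit finite difference, whereas we use convex duality. Products of counts from independent samples, as in (2), also appear in Seyfried et al. Our random-sign lower bound follows Paninski (2008).

### 4.2 Algebraic results for log-linear models

McCormack (2025) identifies the least sample size for an unbiased multinomial test with the least degree of a separating polynomial. He bounds or computes it by Gröbner basis methods, and treats hypotheses given by one log-linear constraint. The top effect of a $2^r$ table is such a hypothesis, and we do not claim the degree $2^r$ as new in that case. Theorem 1 concerns mixtures over any two hierarchical models, with any numbers of categories.

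The proof of Theorem 1 combines a standard Newton polytope argument (Reznick, 1978) with a support bound of the kind used by Kahle (2010). Theorem 2 adapts the rank argument of Rao (1947). The complex behind Theorem 3 is a chain of Möbius bands, as in Newman (2019). De Loera and Onn (2006) proved the related fact that Markov bases for three-way tables can be arbitrarily complicated.

### 4.3 Unrestricted predictor effects

Shah and Peters (2020) and Neykov et al. (2021) show that conditional independence cannot be tested with an unrestricted continuous predictor and one trial per unit. Corollary 2 gives the exact amount of replication that removes this obstruction, at every order. Vandermeulen and Scott (2019) show that $2m-1$ trials identify a mixing distribution with $m$ atoms. The threshold for identifying its structure does not depend on $m$.

## 5 Statistical properties

We begin with a special case of the linear model of Zhao et al.

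**Assumption 1 (Balanced factor).** The predictors $X_1,\dots,X_n$ are independent and uniform on $[p]$, and each unit has $v$ trials.

**Assumption 2 (Bounded ratios).** For a fixed $B>1$, every $\pi(x)$ belongs to $\mathcal M_B$.

Code level $x$ by $\sqrt p\,e_x$, so that the predictor has identity second moment. Then $\bar\Gamma=\mathbb E\,\Gamma(\pi(X))$ is exactly the squared Frobenius norm of the corresponding group of regression coefficients. Let $n^*$ be the least $n$ for which some test distinguishes $\bar\Gamma=0$ from $\bar\Gamma\ge\epsilon^2$ with both error probabilities at most $1/4$.

**Theorem 4 (Optimal sample size).** *Suppose that Assumptions 1 and 2 hold. Let $\Gamma=\Gamma_k^H$, or let $\Gamma=\Gamma_k$ with binary responses. Put $a=\lceil v^*(\Gamma)/v\rceil$. For all $p\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$n^*\asymp\begin{cases}p^{1-1/a}\,\epsilon^{-4/a},&p\epsilon^4\ge1,\\ p^{1/2}\,\epsilon^{-2},&p\epsilon^4\le1.\end{cases}\tag{3}$$
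*Here $\epsilon_0>0$ and the implied constants depend only on $\mathbf J$, $v$ and $B$.*

**Corollary 1 (Structure recovery).** *Under Assumptions 1 and 2, suppose that each $\bar\Gamma_k^H$ is either zero or at least $\epsilon^2$, where $\epsilon\le\epsilon_0$. The least sample size for recovering the structure with probability at least $3/4$ is given by (3) with $a=\lceil2^d/v\rceil$.*

For single trials and fixed $\epsilon$, structures of order $2$, $3$ and $4$ thus take order $p^{3/4}$, $p^{7/8}$ and $p^{15/16}$ units. The lower bounds apply to every procedure.

**Corollary 2 (Continuous predictor).** *Replace the factor in Theorem 4 by a uniform variable on $[0,1]$, and allow any measurable map $x\mapsto\pi(x)\in\mathcal M_B$. For $\epsilon\le\epsilon_0$, we have $n^*\asymp\epsilon^{-4}$ if $v\ge v^*(\Gamma)$. If $v<v^*(\Gamma)$, no finite sample size suffices.*

We now drop both assumptions. Let the responses be binary, let $v=1$, and let $(X,Z)$ have an arbitrary law $P$ on $[p]\times\{\pm1\}^q$. Fix an effect $k$ of order $r\ge1$.

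Fixing $x$ and the responses outside $k$ divides $P$ into $b=2^{q-r}p$ blocks $P_i$. Each has $w=2^r$ cells, which are divided into halves by the sign of $\phi_k$. The null hypothesis is that $f(P_i)=0$ for every block. For positive $P$, this says that $\Gamma_k^H(\pi(x))=0$ for all $x$.

**Theorem 5 (Arbitrary probabilities).** *For $0<\epsilon\le\epsilon_0(r)$, consider testing this hypothesis against all laws at total variation distance at least $\epsilon$ from it, with both error probabilities at most $1/4$. Up to constants depending only on $r$, the least sample size is*
$$\max\left\{\frac{b^{1/2}}{\epsilon^2},\ \min\left(\frac{b^{1-1/(2w)}}{\epsilon},\ \frac{b^{1-1/(2w-1)}}{\epsilon^{2w/(2w-1)}}\right)\right\}.\tag{4}$$

For fixed $\epsilon$, the exponents of $b$ are $2/3,\ 6/7,\ 14/15,\ 30/31,\dots$. Taking $p=1$ covers a large contingency table without predictors.

The restriction to binary responses cannot simply be removed.

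**Corollary 3 (Nonbinary responses).** *In the setting of Theorem 3, let $X$ have an arbitrary law on $[p]$ and let $v=1$. Consider testing whether $\pi(X)\in\overline{\mathcal M}$ almost surely, against joint laws at total variation distance at least $\epsilon$. For $\epsilon\le\epsilon_0(J)$, this requires at least $c_J\,p^{1-2^{-J/12}}$ units, where $c_J>0$.*

## 6 Discussion

When predictor effects are unrestricted, the replication number determines the cost of association structure learning. Two questions remain open.

### 6.1 Other designs and growing tables

Our lower bounds use predictor values that share no information about one another. They do not cover Gaussian designs, smooth effects, or models in which few predictors are active. We have also not tracked how the constants in Theorem 4 depend on $\mathbf J$.

### 6.2 The threshold with zero cells

Theorem 3 gives only a lower bound. The exact threshold for the closure of a general hierarchical model is not determined here. The proof suggests that it depends on the faces of the marginal polytope.

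## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

De Loera, J. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* 41.

Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Kahle, T. (2010). Neighborliness of marginal polytopes. *Beitr. Algebra Geom.* 51.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2023). Conditional independence testing for discrete distributions: beyond χ²- and G-tests. arXiv:2308.05373.

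McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Newman, A. (2019). Small simplicial complexes with prescribed torsion in homology. *Discrete Comput. Geom.* 62.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.* 9.

Reznick, B. (1978). Extremal PSD forms with few terms. *Duke Math. J.* 45.

Seyfried, J., Sen, S. and Tomamichel, M. (2025). Testing (conditional) mutual information. *COLT*. arXiv:2506.03894.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

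Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

Zhao, H., Molstad, A. J. and Rothman, A. J. (2024). Subspace decompositions for association structure learning in multivariate categorical response regression. arXiv:2410.04356.

# Supplementary Material

## S1 Matching mixtures

Let $\Omega$ be a finite set, and let $\mathcal L_0\subseteq\mathcal L\subseteq\mathbb R^\Omega$ be subspaces containing the constants. A *$v$-sum* is a function $G(\theta)=\sum_uc_ue^{\langle u,\theta\rangle}$, where $u$ ranges over tables of size $v$ on $\Omega$. We repeatedly use the fact that distinct exponentials are linearly independent on any open set.

**Lemma S1.** *Let $U\subseteq\mathcal L$ contain a closed ball $U_0$ of $\mathcal L_0$ centered at zero. Suppose that every $v$-sum that is nonnegative on $U$ and zero on $U_0$ is zero on $U$. Then there is a finitely supported $\nu_0$ on $\{\pi_\eta:\eta\in U_0\}$, depending only on $U_0$ and $v$, with the following property. For every nonempty finite $E\subseteq U$, some finitely supported $\nu_1$ on $\{\pi_\theta:\theta\in U\}$ has an atom at each $\pi_\theta$, $\theta\in E$, and satisfies $M_v(\nu_1)=M_v(\nu_0)$.*

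*Proof.* Let $\bar M$ be the uniform average of $\pi_\eta^{\otimes v}$ over $U_0$. It lies in the convex hull of this compact family, so it equals $M_v(\nu_0)$ for a finitely supported $\nu_0$.

Let $D$ be the convex hull of $\{\pi_\theta^{\otimes v}:\theta\in U\}$. Suppose that $\bar M$ is not in the relative interior of $D$. Then some affine function is nonnegative on $D$, zero at $\bar M$, and not identically zero on $D$. The coordinates of points of $D$ sum to one, so this function can be taken linear. Its value at $\pi_\theta^{\otimes v}$ is $G(\theta)/\langle\mathbf 1,e^\theta\rangle^v$ for a $v$-sum $G$. This expression is continuous, nonnegative and has average zero on $U_0$. Hence $G=0$ on $U_0$, and therefore on $U$, a contradiction.

Now let $M'$ be the average of $\pi_\theta^{\otimes v}$ over $E$. Since $\bar M$ is in the relative interior, $\bar M=sM'+(1-s)M''$ for some $s\in(0,1)$ and $M''\in D$. This representation defines $\nu_1$. ∎

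Fix $h\notin\mathcal L_0$. A *triple of size $v$* consists of three tables of size $v$ with the same projection on $\mathcal L_0$ and three distinct inner products with $h$.

**Lemma S2.** *Suppose that there is no triple of size $v$, and let $B>1$. There are finitely supported $\nu_0,\nu_1$ with $M_v(\nu_0)=M_v(\nu_1)$, whose atoms have the form $\pi_{\eta+\psi h}$ with $\eta\in\mathcal L_0$ and have probability ratios at most $B$. All atoms of $\nu_0$ have $\psi=0$, and some atom of $\nu_1$ has $\psi\ne0$.*

*Proof.* Let $U$ be a closed ball about zero in $\mathcal L_0+\mathbb Rh$, small enough for the ratio bound, and let $U_0=U\cap\mathcal L_0$. Let $G$ be a $v$-sum that is nonnegative on $U$ and zero on $U_0$. Grouping tables by their projection $y$ on $\mathcal L_0$ gives
$$G(\eta+\psi h)=\sum_ye^{\langle y,\eta\rangle}G_y(\psi).$$
For $\eta$ interior to $U_0$, this has a local minimum of zero at $\psi=0$. Linear independence gives $G_y(0)=G_y'(0)=0$ for every $y$. As there is no triple, $G_y$ is a combination of at most two exponentials, so $G_y\equiv0$. Apply Lemma S1 with $E=\{\psi_0h\}$ for a small $\psi_0\ne0$. ∎

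## S2 Proof of Theorem 1

If $2^{|k|}\le v$ and $F$ is as in (1), then $M_v(\nu)$ determines $\int F\,d\nu$. This integral is positive exactly when $k\in\mathcal N(\nu)$. So statement 1 implies statement 2.

For the converse we need a support bound: *a nonzero $r$-way array whose sums along every axis vanish has at least $2^r$ nonzero entries.* Indeed, at least two of its slices along the last axis are nonzero, and induction applies to each.

Let $\mathcal N_0=\{k\in\mathcal N:2^{|k|}\le v\}$. Put $\mathcal L_0=\mathcal L(\mathcal N_0)$ and $U=\mathcal L=\mathcal L(\mathcal N)$, and let $U_0$ be the unit ball of $\mathcal L_0$. We check the hypothesis of Lemma S1. Suppose, for a contradiction, that a $v$-sum $G$ is nonnegative on $\mathcal L$, zero on $U_0$, and not identically zero on $\mathcal L$.

*Step 1: one table lies between others.* For $\eta\in\mathcal L_0$ and $\psi\in\mathcal L\cap\mathcal L_0^\perp$, write
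$$G(\eta+\psi)=\sum_ye^{\langle y,\eta\rangle}G_y(\psi),$$
grouping as before. Linear independence gives $G_y(0)=0$ for all $y$.

Choose a vertex $y$ of the convex hull of $\{y:G_y\not\equiv0\}$, and a direction $\eta_0\in\mathcal L_0$ in which it is the unique maximizer. Then
$$G_y(\psi)=\lim_{s\to\infty}e^{-s\langle y,\eta_0\rangle}G(s\eta_0+\psi)\ge0 .$$
Write $G_y(\psi)=\sum_{t\in\mathcal T}\gamma_te^{\langle t,\psi\rangle}$, with distinct $t\in\mathcal L\cap\mathcal L_0^\perp$ and nonzero $\gamma_t$. The same limit argument shows that $\gamma_t>0$ at each vertex of the convex hull of $\mathcal T$. Since $\sum_t\gamma_t=0$, some $t$ is not a vertex, and so is a convex combination of other points of $\mathcal T$.

Let $\Pi$ be the projection on $\mathcal L$. We have found tables $u,u_1,\dots,u_m$ of size $v$, all with projection $y$ on $\mathcal L_0$, such that
$$\Pi u=\sum_i\alpha_i\Pi u_i,\qquad\alpha_i>0,\qquad\Pi u_1\ne\Pi u. \tag{S1}$$

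*Step 2: that table needs too many cells.* Let $u^{(k)}$ be the marginal table of $u$ on the responses in $k$. Since $\mathcal N$ is hierarchical, $\mathcal L$ is spanned by the functions of $(j_l)_{l\in k}$, $k\in\mathcal N$. So the margins $u^{(k)}$, $k\in\mathcal N$, are linear functions of $\Pi u$, and together they determine it. The same holds for $\mathcal N_0$ and $\mathcal L_0$.

Choose a minimal $k\in\mathcal N$ with $u_1^{(k)}\ne u^{(k)}$. Then $k\notin\mathcal N_0$, so $2^{|k|}>v$. By minimality, $u_1^{(k)}-u^{(k)}$ sums to zero along each axis. It therefore has more than $v$ nonzero entries.

On the other hand, (S1) gives $u^{(k)}\ge\alpha_1u_1^{(k)}\ge0$ entrywise. The difference is thus supported on the support of $u^{(k)}$, which has at most $v$ cells. This is the contradiction.

*Step 3: conclusion.* Apply Lemma S1 with $E$ consisting of $\log\pi$ and an element of $\mathcal L$ whose components in $\mathcal N$ are all nonzero. This gives $\nu$ with structure $\mathcal N$ and $M_v(\nu)=M_v(\nu_0)$. Since $\nu_0$ depends only on $\mathcal N_0$ and $v$, the same construction for $\mathcal N'$ gives $M_v(\nu')=M_v(\nu_0)$.

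For the last assertion, take $\mathcal N$ to be all subsets of $k$, and $\mathcal N'=\mathcal N\setminus\{k\}$. ∎

## S3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Take $\mathcal L_0=\mathcal L(\mathcal K\setminus\{k\})$ and $h=\phi_k$. We first show that $v^*(\Gamma_k)$ is the least size of a triple. Lemma S2 gives one inequality.

For the other, let $u_1,u_2,u_3$ be a triple, with $t_i=\langle u_i,\phi_k\rangle$ increasing in $i$. Put
$$F(\pi)=(t_3-t_2)\pi^{u_1}-(t_3-t_1)\pi^{u_2}+(t_2-t_1)\pi^{u_3}.$$
At $\pi=\pi_{\eta+\psi\phi_k}$ we have $\Gamma_k=2^q\psi^2$ and
$$F(\pi)/\pi^{u_2}=(t_3-t_2)e^{(t_1-t_2)\psi}-(t_3-t_1)+(t_2-t_1)e^{(t_3-t_2)\psi}.$$
This function of $\psi$ has positive second derivative, and its value and first derivative vanish at zero. Hence $F\ge0$ on $\mathcal M(\mathcal K)$, with equality exactly when $\Gamma_k=0$. The claim follows by integrating $F$. We also get $F\asymp\Gamma_k$ on $\mathcal M_B$.

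*Upper bound.* Let $\omega$ be the multiplicity function of a smallest orthogonal array of strength $d-r$ on the responses outside $k$. Put $g=\phi_k\omega$. Summing over the responses in $k$ shows that $\langle g,\phi_{k'}\rangle=0$ unless $k'\supseteq k$. If $k\subsetneq k'\in\mathcal K$, it vanishes by the strength of the array. Also $\langle g,\phi_k\rangle>0$. So $2g^-$, $g^++g^-$ and $2g^+$ form a triple of size $2^rN(q-r,d-r)$.

*Lower bound.* Let $\mathcal A$ be a family of sets that is closed under $S\mapsto S\triangle k$ and has $|S\triangle S'|\le d$ for all its members. For a table $u$ of size $v$, the matrix
$$A(u)=\Big(\sum_zu(z)\phi_S(z)\phi_{S'}(z)\Big)_{S,S'\in\mathcal A}$$
is positive semidefinite with rank at most $v$. Along a triple, $A(u_i)=A_0+t_iQ$, where $Q$ is the permutation matrix of $S\mapsto S\triangle k$.

Thus $A(u_2)$ is a strict convex combination of $A(u_1)$ and $A(u_3)$. A vector in its kernel lies in both of their kernels, hence in that of $Q$, and is zero. Therefore $v\ge|\mathcal A|$. The two bounds follow by taking all subsets of a $d$-set containing $k$, or all $S$ with $|S\setminus k|\le\lfloor(d-r)/2\rfloor$.

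Finally, $N(m,t)\le2^m$, and $N(m,t)\le2(2m)^{\lfloor t/2\rfloor}$ for $m\ge1$ by the construction of Alon et al. (1986). These give the two special cases. ∎

**Proof of Theorem 3.** On the vertices $1,\dots,6$, consider the band of oriented triangles
$$134,\ 145,\ 156,\ 162,\ 264,\ 245,\ 253,\ 356,\ 364 .$$
Each edge between $\{1,2,3\}$ and $\{4,5,6\}$ lies in exactly two of them. These two are cyclically consecutive and orient the edge oppositely. The sum of the nine boundaries is $2\,\partial[456]-\partial[123]$.

Let $s=\lfloor(J-3)/12\rfloor$, and take disjoint ordered sets $T_0,\dots,T_s$ of three vertices each. For $i\in[s]$, insert a band with $T_{i-1}$ in place of $123$ and $T_i$ in place of $456$. Add the triangles $T_0$ and $T_s$. The resulting complex has $3s+3$ vertices, $12s+3$ edges and $9s+2$ triangles.

A real 2-cycle must have a constant coefficient on each band. Cancellation along the edges within each $T_i$ then shows that the cycles form a line. It is spanned by the cycle with coefficient $1$ on $T_0$, coefficient $2^{i-1}$ on band $i$, and coefficient $-2^s$ on $T_s$.

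Label distinct categories of $Z_1$, $Z_2$ and $Z_3$ by the vertices, edges and triangles, respectively. Let $\Omega$ consist of the cells $(x,\{x,y\},\{x,y,z\})$ for which $\{x,y,z\}$ is a triangle. Let $\mathcal L_0$ be the restriction to $\Omega$ of the space of effects of order at most two.

The set $\Omega$ is the zero set of a sum of two indicators, one a function of $(j_1,j_2)$ and one of $(j_2,j_3)$. Subtracting large multiples of this sum from the log probabilities shows that each $\pi_\eta$, $\eta\in\mathcal L_0$, belongs to $\overline{\mathcal M}$ when extended by zero.

An array $h(x,y,z)$ on $\Omega$ is orthogonal to $\mathcal L_0$ exactly when its two-way margins vanish, that is, when
$$h(x,y,z)=-h(y,x,z),\qquad h(x,y,z)=-h(x,z,y),\qquad\sum_zh(x,y,z)=0 .$$
These are the equations of a 2-cycle. So $\mathcal L_0^\perp$ is spanned by an integer array $h$ that has an entry equal to one and satisfies
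$$\|h\|_1=6\{1+9(2^s-1)+2^s\}>2^{s+5}\ge2^{J/12}.$$

The tables in a triple differ by nonzero integer multiples of $h$. Two of them are thus at $\ell_1$ distance at least $2\|h\|_1$, so their size is at least $\|h\|_1>v$. Lemma S2 now gives $\nu_0$ and $\nu_1$. The identity $\pi^{h^+}=\pi^{h^-}$ holds on $\overline{\mathcal M}$ by continuity. It fails at an atom with $\psi\ne0$, where the logarithm of the ratio of the two sides is $\psi\|h\|^2$. ∎

## S4 Poisson sampling

**Lemma S3.** *Let $n^*$ be the least sample size for a testing problem, with both errors at most $1/4$.*

1. *If a test has errors at most $1/8$ with a Poisson number of units of mean $n\ge1$, then $n^*\le9n$.*
2. *Suppose that two priors give probability at least $15/16$ to the null and the alternative, respectively. Draw a Poisson number of units whose mean is at least $n$ and may depend on the draw from the prior. If the two laws of the data are within total variation $1/8$, then $n^*>n/20$.*

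*Proof.* For part 1, the Poisson number exceeds $8n$ with probability at most $1/8$.

For part 2, suppose that $1\le n^*\le n/20$. By Chebyshev's inequality, fewer than $n^*$ units are drawn with probability at most $1/16$. Testing on the first $n^*$ units then has error at most $3/8$ under each prior. But the two errors must sum to at least $7/8$. ∎

Our priors make the data at different levels independent. The total variation condition therefore holds whenever $\sum_x\log(1+\chi_x^2)\le1/20$, where $\chi_x^2$ is the chi-squared divergence at level $x$.

**Proof of Lemma 1.** For one block, $\mathbb Ef(Y)=f(\lambda)$. The variance of the product over one half is
$$\prod_j(\lambda_j^2+\lambda_j)-\prod_j\lambda_j^2\le\sum_j\lambda_j\prod_{l\sim j}(1+\lambda_l)^2 .$$
Hence $s^2:=\operatorname{Var}f(Y)\le\min(1,\|\lambda\|_1)V(\lambda)$.

For every integer $m$, we have $\mathbb E(1+Y_j)^m\le C_m(1+\lambda_j)^m$. For negative exponents, this follows from $\mathbb E\{(Y_j+1)\cdots(Y_j+i)\}^{-1}\le\min(1,\lambda_j^{-i})$. Thus $\mathbb EV(Y)\le CV(\lambda)$. Bounding $V(Y)$ below by the summand that is largest at $\lambda$ gives $\mathbb EV(Y)^{-2}\le CV(\lambda)^{-2}$.

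Given $(Y_i)$, the statistic $T$ has mean $\mu=\sum_if(\lambda_i)^2/V(Y_i)$ and variance $\sum_i\{s_i^4+2s_i^2f(\lambda_i)^2\}/V(Y_i)^2$. After enlarging $C=C(w)$,
$$\mathbb E(T-\mu)^2\le C(L+\sigma).$$
Reject when $T>\sqrt{CL/\alpha}$. If $\sigma=0$, then $\mu=0$ and the error probability is at most $\alpha$.

If $\sigma>0$, the Cauchy–Schwarz inequality gives
$$\mu\ge\sigma^2\Big/\sum_i\frac{f(\lambda_i)^2V(Y_i)}{V(\lambda_i)^2}.$$
The denominator has mean at most $C\sigma$. So $\mu\ge\alpha\sigma/(2C)$ with probability at least $1-\alpha/2$. When $\sigma/\sqrt L$ is large enough, Chebyshev's inequality gives $|T-\mu|\le\alpha\sigma/(4C)$ with probability at least $1-\alpha/2$, and $\alpha\sigma/(4C)$ exceeds the threshold. ∎

## S5 Proofs of Theorem 4 and Corollaries 1 and 2

Use Poisson sampling, with mean $\lambda=n/p$ units per level. Write $v^*=v^*(\Gamma)$.

**Upper bound for large $p\epsilon^4$.** Take $\lambda\le1$. A level has at least $a$ units, and so at least $v^*$ trials, with probability $\tau\ge\lambda^a/(e\,a!)$.

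The statistic of Section 3.1 has mean $\tau\sum_xF(\pi(x))$ and variance $O(\tau p)$. The mean is zero under the null and at least a constant times $\tau p\epsilon^2$ under the alternative. Chebyshev's inequality gives errors at most $1/8$ once $\lambda^ap\epsilon^4\ge C_1$, for some $C_1\ge1$. When $p\epsilon^4\ge C_1$, take $\lambda=\{C_1/(p\epsilon^4)\}^{1/a}$.

**Upper bound for $p\epsilon^4\le C_1$.** Take $n=C\sqrt p/\epsilon^2$ with $C$ large, so that $\lambda\ge1$. Keep one trial per unit, and split the units at random into three samples.

Let $g$ range over the $k$-contrasts if $\Gamma=\Gamma_k^H$, and let $g=\phi_k$ if $\Gamma=\Gamma_k$. In both cases $\sum_gf_g^2\asymp\Gamma$ on $\mathcal M_B$. For each $g$, its support gives one block of some size $w$ at each level, with means $\lambda\pi_j(x)/3$. On that block $f^2=(\lambda/3)^wf_g(\pi(x))^2$ and $V\lesssim\lambda^{w-1}$.

Thus $\sigma=0$ for all $g$ under the null, while $\sigma\gtrsim\lambda p\epsilon^2=C\sqrt p$ for some $g$ under the alternative. Apply Lemma 1 with $L=p$ and take a union bound over $g$. The two expressions in (3) are comparable when $1\le p\epsilon^4\le C_1$, so the upper bound is complete.

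**Matched distributions.** We need finitely supported $\nu_0,\nu_1$ on $\mathcal M_B$ with
$$M_{v^*-1}(\nu_0)=M_{v^*-1}(\nu_1),\qquad\int\Gamma\,d\nu_0=0<\int\Gamma\,d\nu_1 .\tag{S2}$$
For $\Gamma_k$, these come from Lemma S2 and Section S3.

For $\Gamma_k^H$, put $z_l=1$ if $j_l=1$ and $z_l=-1$ otherwise. Let $\mathcal L_0$ be spanned by $\phi_S(z)$, $S\subsetneq k$, and let $h=\phi_k(z)$. Collapse a triple to $\{\pm1\}^k$. The collapsed tables are distinct and differ by multiples of $\phi_k$. The middle one is therefore positive in all $2^{|k|}$ cells, and there is no triple of size $2^{|k|}-1$. Lemma S2 gives (S2), because $\Gamma_k^H(\pi_{\eta+\psi h})=\psi^2\|H_k^\top h\|^2$ and $H_k^\top h\ne0$.

**Lower bound for $p\epsilon^4\ge1$.** Put $K=2/\int\Gamma\,d\nu_1$ and $\nu_\epsilon=(1-K\epsilon^2)\nu_0+K\epsilon^2\nu_1$. Draw the $\pi(x)$ independently, from $\nu_0$ for the null prior and from $\nu_\epsilon$ for the alternative prior.

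Under the second prior, $\bar\Gamma$ has mean $2\epsilon^2$ and variance $O(\epsilon^2/p)$. So $\mathbb P(\bar\Gamma<\epsilon^2)\lesssim1/(p\epsilon^2)\le\epsilon^2$, which is small.

A level with $m<a$ units has at most $v^*-1$ trials, and their law is the same under both priors. For any $m$, the likelihood ratio of $M_{mv}(\nu_1)$ to $M_{mv}(\nu_0)$ is at most $B^{2mv}$. For $\lambda\le1$, it follows that
$$\chi_x^2\le K^2\epsilon^4\sum_{m\ge a}\frac{\lambda^mB^{2mv}}{m!}\lesssim\epsilon^4\lambda^a .$$
Lemma S3 applies with $\lambda=c(p\epsilon^4)^{-1/a}$ and $c$ small.

**Lower bound for $p\epsilon^4\le1$.** Choose $h$ in the column space of $H_k$ with $\|h\|^2=|\mathbf J|$. Under the null, let every $\pi(x)$ be uniform. Under the alternative, let $\pi(x)=(1+\xi_x\epsilon h)/|\mathbf J|$, with independent random signs $\xi_x$.

These distributions depend only on the responses in $k$, and lie in $\mathcal M_B$ for small $\epsilon$. They satisfy $\beta_k(\pi(x))=\xi_x\epsilon H_k^\top h+O(\epsilon^2)$, so $\Gamma\ge\epsilon^2$ for small $\epsilon$.

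With $y_\pm=(1\pm\epsilon^2)^v-1$, the second moment of the likelihood ratio is
$$1+\chi_x^2=\tfrac12(e^{\lambda y_+}+e^{\lambda y_-})\le\exp\Big\{\frac{\lambda(y_++y_-)}2+\frac{\lambda^2(y_+-y_-)^2}8\Big\}.\tag{S3}$$
The exponent is $O\{\epsilon^4(\lambda+\lambda^2)\}$. Lemma S3 applies with $\lambda=c(p\epsilon^4)^{-1/2}$. ∎

**Proof of Corollary 1.** Expression (3) is nondecreasing in $a$. Test every $\Gamma_k^H$, using majority votes over a constant number of independent samples to reduce each error to $1/(4|\mathcal K|)$. This gives the upper bound.

For the lower bound, take $|k|=d$. A method that recovers the structure also tests $\Gamma_k^H$. It suffices to check that the priors above satisfy the separation condition with probability at least $15/16$.

All their atoms depend only on the responses in $k$, so $\bar\Gamma_{k'}^H=0$ for $k'\not\subseteq k$. Under the alternative, $\bar\Gamma_{k'}^H\ge\bar\Gamma_k^H\ge\epsilon^2$ for nonempty $k'\subseteq k$. The uniform null has no effects. Under $\nu_0$, each $\bar\Gamma_{k'}^H$ is either identically zero or an average of $p\ge\epsilon^{-4}$ independent bounded variables with a fixed positive mean. Such an average exceeds $\epsilon^2$ with probability tending to one as $\epsilon\to0$. Decrease $\epsilon_0$ if necessary. ∎

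**Proof of Corollary 2.** Functions that are constant on $p$ equal intervals reproduce the factor model. So the lower bound in (3) holds for every $p$. For large $p$ it equals $\epsilon^{-4}$ if $a=1$, and it tends to infinity if $a\ge2$.

When $a=1$, average $W$ over the units. The average has mean comparable to $\bar\Gamma$ and variance $O(1/n)$, so order $\epsilon^{-4}$ units suffice. ∎

## S6 Proofs of Theorem 5 and Corollary 3

The next inequality replaces Assumption 2.

**Lemma S4.** *Let $\delta>0$ be the $\ell_\infty$ distance from $\lambda\in[0,\infty)^w$ to the cone $\{\lambda'\ge0:f(\lambda')=0\}$. Then*
$$f(\lambda)^2/V(\lambda)\ge c_w\min\{\delta^w,\ \delta^2/\|\lambda\|_1\}.$$

*Proof.* Let $A_+$ and $A_-$ be the products over the two halves. By symmetry, assume $A_+>A_-$. We claim that for every cell $j$,
$$f(\lambda)\ge\delta\prod_{l\sim j}\max(\lambda_l,\delta).\tag{S4}$$

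For a positive cell $j$, multiplying $\lambda_j$ by $A_-/A_+$ reaches the cone. Thus $\delta\le\lambda_jf(\lambda)/A_+\le\lambda_j$ for all positive cells, which gives (S4) for that half.

Adding $t<\delta$ to every negative cell cannot reach the cone. By continuity, $A_+\ge\prod_{l\text{ negative}}(\lambda_l+\delta)$. For a negative cell $j$, subtracting $A_-\le\lambda_j\prod_{l\sim j}(\lambda_l+\delta)$ gives (S4).

Now let $j$ index the largest summand of $V(\lambda)$. Then $\lambda_j$ is smallest in its half, and
$$\frac{f(\lambda)^2}{V(\lambda)}\ge\frac{\delta^2}{w(1+\lambda_j)}\prod_{l\sim j}\Big\{\frac{\max(\lambda_l,\delta)}{1+\lambda_l}\Big\}^2 .$$
If $\lambda_j\ge1$, each ratio in braces is at least $1/2$, and the right side is at least a constant times $\delta^2/\|\lambda\|_1$. Otherwise each ratio is at least $\min(1,\delta)/2$, and the right side is at least a constant times $\delta^2\min(1,\delta)^{w-2}$. This equals $\delta^w$ if $\delta\le1$. If $\delta>1$, it is at least $\delta^2/\|\lambda\|_1$, because $\|\lambda\|_1\ge\delta$. ∎

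**Upper bound.** Split a Poisson sample of mean $n$ into three, so that $\lambda_i=nP_i/3$. Under the null, $\sigma=0$.

Under the alternative, let $\delta_i$ be the distance of $\lambda_i$ from the cone. Moving each block to a nearest point of the cone, and rescaling by $3/n$, gives a nonnegative array $Q$ with $\|P-Q\|_1\le(3w/n)\sum_i\delta_i$. If $Q\ne0$, its normalization is a null law within total variation $\|P-Q\|_1$ of $P$. If $Q=0$, then $\|P-Q\|_1=1$. In either case $\sum_i\delta_i\ge n\epsilon/(3w)$.

Divide the blocks with $\delta_i>0$ according to which term attains the minimum in Lemma S4. One class carries half of $\sum_i\delta_i$. Hölder's inequality for the first class, or Cauchy–Schwarz and $\sum_i\|\lambda_i\|_1\le n$ for the second, gives
$$\sigma\gtrsim\min\{(n\epsilon)^wb^{1-w},\ n\epsilon^2\}.$$

Apply Lemma 1 with $L=\min(n,b)$. It suffices that $n\epsilon^2\ge C\sqrt b$, and that $(n\epsilon)^wb^{1-w}$ exceed either $C\sqrt b$ or $C\sqrt n$. These three conditions give the three terms of (4).

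**First lower bound.** Regard the blocks as $b$ levels, each with responses in $\{\pm1\}^r$. Compare the uniform law with the law whose blocks are $P_i=(1+2w\epsilon\,\xi_i\phi_k)/(bw)$, for independent random signs $\xi_i$.

Making $f$ vanish requires a change of at least $2\epsilon/b$ in some cell of each block. Otherwise every cell of one half would still exceed every cell of the other. The total variation distance from the null is therefore at least $\epsilon$. By (S3) with $v=1$,
$$\sum_i\log(1+\chi_i^2)\lesssim n^2\epsilon^4/b.$$
Lemma S3 gives the lower bound $\sqrt b/\epsilon^2$.

**Second lower bound.** We may assume that $b$ is large, since otherwise the first bound dominates. Take $\nu_0,\nu_1$ from (S2) with $q=r$, so that $M_{w-1}(\nu_0)=M_{w-1}(\nu_1)$. Let $\pi^*$ be an atom of $\nu_1$ outside the null cone, at $\ell_1$ distance $\delta^*>0$ from it.

Let $n$ be $c$ times the minimum in (4). Put $\tau=\min(1,n/b)/2$ and $\lambda=Kn\epsilon/b$. We choose $K$ large first, and then $c$ and $\epsilon_0$ small, so that $\lambda\le1$ and $K\epsilon\le1/2$.

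Give the last block uniform Poisson means with total $n$. Independently for each other block:

- with probability $\tau$, give it uniform means with total $1$;
- otherwise, give it means $\lambda\pi$, where $\pi\sim\nu_0$ for the null prior and $\pi\sim\nu_1$ for the alternative prior.

Let $\Lambda\ge n$ be the total of all the means, and let $P$ be the means divided by $\Lambda$. The first prior always gives a null law.

Under the second prior $\mathbb E\Lambda\le2n$, so $\Lambda\le64n$ with probability at least $31/32$. For large $b$, at least $b\,\nu_1(\pi^*)/4$ blocks have means $\lambda\pi^*$, also with probability at least $31/32$. On both events, the total variation distance of $P$ from the null is at least
$$\frac12\cdot\frac{b\,\nu_1(\pi^*)}4\cdot\frac{\lambda\delta^*}{64n}=\frac{K\nu_1(\pi^*)\delta^*}{512}\,\epsilon .$$
Choose $K$ to make this at least $\epsilon$.

Let $D$ be the number of cells in a block, so that here $D=w$. In a randomized block, each sequence of $m$ outcomes has null probability at least $\tau e^{-1}D^{-m}/m!$. The two priors assign it probabilities that differ by at most $\lambda^m|\Delta_m|/m!$, where $\Delta_m=M_m(\nu_1)-M_m(\nu_0)$ is evaluated at that sequence. We have $\Delta_m=0$ for $m<w$, and $\|\Delta_m\|^2\le2$ for all $m$. Hence
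$$\chi_i^2\le\frac{2e}\tau\sum_{m\ge w}\frac{(D\lambda^2)^m}{m!}\lesssim\frac{\lambda^{2w}}\tau .$$
Finally,
$$\frac{b\lambda^{2w}}\tau=2K^{2w}\max\{(n\epsilon)^{2w}b^{1-2w},\ n^{2w-1}\epsilon^{2w}b^{2-2w}\}\le2K^{2w}c^{2w-1}.$$
For small $c$, Lemma S3 completes the proof. ∎

**Proof of Corollary 3.** The second lower bound used only three facts. The null cone is closed and contains the uniform array. It contains every atom of $\nu_0$ but not every atom of $\nu_1$. The two mixtures agree for $w-1$ trials.

By Theorem 3, these facts hold for the cone over $\overline{\mathcal M}$, with $b=p$, $D=J^3$ and $w=\lfloor2^{J/12}\rfloor+1$. The minimum in (4) is then at least $p^{1-1/(2w-1)}\ge p^{1-2^{-J/12}}$. This proves the claim for large $p$, and decreasing $c_J$ covers the remaining values. ∎
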